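# METRIC INVARIANCE OF THE NORMAL CONE INTERSECTION FORMULA FOR CONVEX SETS WITH FINITE-DIMENSIONAL INTERSECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ and $D$ be closed convex subsets of a Banach space whose intersection is finite-dimensional. We prove that the validity of the formula $N_{C\cap D}(x)=N_C(x)+N_D(x)$ depends only on the metric space $C\cup D$ and the point $x$. It is preserved in both directions by every bi-Lipschitz, and even every quasisymmetric, map of $C\cup D$ onto another union of two closed convex sets. The map need not respect the two sets or their intersection. Without the assumption on the intersection, the invariance fails in every infinite-dimensional Banach space, both for cones and for compact sets. The closure condition of Burachik and Jeyakumar has the same invariance if, in addition, each of the two intersections is a nonempty compact set or a cone. It is not a bi-Lipschitz invariant of unbounded sets in $\mathbb R^3$.

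*2020 Mathematics Subject Classification.* Primary 46N10, 90C25; Secondary 30L10.

*Key words and phrases.* Normal cone, strong CHIP, closure condition, bi-Lipschitz map, quasisymmetric map.

## 1. Introduction

A bi-Lipschitz map has no reason to respect linear functionals, and the normal cone intersection formula is a statement about linear functionals. Our aim is to show that such maps nevertheless preserve the formula for two convex sets, provided that the sets meet in a finite-dimensional set.

For closed convex subsets $C$ and $D$ of a Banach space, the formula at a point $x$ reads
$$N_{C\cap D}(x)=N_C(x)+N_D(x).\tag{1}$$
It is also called the strong conical hull intersection property, or strong CHIP. When a continuous convex function $f$ is minimized over $C\cap D$, it allows optimality to be written as $0\in\partial f(x)+N_C(x)+N_D(x)$, with one multiplier for each constraint. Burachik and Jeyakumar [6] derived (1) from the *closure condition* that $\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D$ be weak* closed. They compared this condition with bounded linear regularity, which is an inequality between distances. The two conditions agree for closed subspaces of a Hilbert space [2, 6], but differ for cones in $\mathbb R^4$ [4, 6]. This leads us to ask whether (1) and the closure condition are still determined by distances when they no longer amount to linear regularity.

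For a simple illustration, let $C$ be a line in the plane and let $D$ be a convex body that touches it only at $x$. The formula holds if $D$ is a triangle and fails if $D$ is a disc. The difference is visible in the metric space $C\cup D$, because the gap between the disc and the line is a cusp. Now let $C$ be a plane tangent to a circular cone $D$ in $\mathbb R^3$. The formula fails at the apex, although the cusps are at the other points of the ray of contact.

In a Euclidean space, (1) follows from bounded linear regularity and implies the corresponding formula for tangent cones, known as CHIP [3]. Neither implication can be reversed [4]. See [1, 10] for further relations among these properties and the closure condition. Both neighbours of (1) are invariant under a bi-Lipschitz map that carries each of $C$ and $D$ onto a convex set. For bounded linear regularity this is immediate. For CHIP it follows from the rescaling argument that Sampaio [14] used for tangent cones of subanalytic sets; see also [5, 9]. But (1) requires, beyond CHIP, that a sum of two dual cones be closed. The criteria known to us for this closedness, such as those of Pataki [12], use the linear structure, and we know of no earlier study of its metric invariance.

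We show that if $C\cap D$ is finite-dimensional, then (1) is invariant under all quasisymmetric maps of $C\cup D$ onto a union of two closed convex sets (Theorem 3.1). Only the union matters, although it does not determine even the dimension of the intersection. The proof detects a failure of (1) as a cusp in an iterated blow-up of the union. Its induction is adapted from Roshchina and Tunçel [13], who used iterated tangent cones, the geometric counterpart of Nesterov's lexicographic derivatives [11], to obtain a sufficient condition for facial dual completeness. We then show that in every infinite-dimensional Banach space an arbitrarily small Lipschitz perturbation of the identity can turn two cones that violate (1) into two cones that satisfy the closure condition (Theorem 4.1). Thus (1) is a bi-Lipschitz invariant of all pairs of closed convex sets in a Banach space exactly when the space is finite-dimensional.

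## 2. Preliminaries

All Banach spaces are real, and subsets carry the metric of the norm unless another is specified. For a set $S$ in a Banach space $X$ we write $d_S$ for its distance function, $\sigma_S$ for its support function, $S^+$ for its dual cone and $\operatorname{cone}S$ for the set of nonnegative multiples of its points. For convex $S$ the **normal cone** is
$$N_S(x)=\{u\in X' : u(y-x)\le0\text{ for all }y\in S\}$$
if $x\in S$, and is empty otherwise.

A **pair** $(C,D)$ consists of two closed convex subsets of a Banach space $X$. We always write
$$F=C\cap D,\qquad M=C\cup D,\qquad g=d_C+d_D,$$
and put tildes on the objects belonging to a second pair. Note that (1) holds trivially outside $F$. We call $F$ **finite-dimensional** if it lies in a finite-dimensional subspace; it may be empty.

We use the following results of [6], in which $F\ne\emptyset$. The weak* closure of $\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D$ is $\operatorname{Epi}\sigma_F$ [6, Lemma 3.1]. The closure condition holds if $C\cap\operatorname{int}D\neq\emptyset$ [6, Proposition 3.1]. For cones it is equivalent to the weak* closedness of $C^++D^+$ [6, Proposition 4.1].

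We say that a function $G\ge0$ **dominates** a function $\ell$ if $\ell\le KG$ for some constant $K\geq0$. The first lemma is the familiar description of multipliers by exact penalties.

**Lemma 2.1.** *Let $(C,D)$ be a pair with $F\neq\emptyset$.*

(i) *The closure condition holds if and only if $g$ dominates every continuous affine function that is nonpositive on $F$.*

(ii) *Formula (1) holds at $x\in F$ if and only if $g$ dominates every such function that vanishes at $x$.*

(iii) *Suppose that each $u\in X'$ that is bounded above on $F$ attains its supremum on $F$. Then the closure condition holds if and only if (1) holds at every point.*

*Proof.* Identify $(u,\alpha)$ with the affine function $u-\alpha$. Then $\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D$ consists of the sums $\ell=\ell_1+\ell_2$ of continuous affine functions with $\ell_1\le0$ on $C$ and $\ell_2\le0$ on $D$. Such a sum is dominated by $g$, since $\ell_1$ and $\ell_2$ are Lipschitz. Conversely, if $\ell\le Kg$, the sandwich theorem gives a continuous affine $\ell_1$ with $\ell-Kd_D\le\ell_1\le Kd_C$, and we take $\ell_2=\ell-\ell_1$. With [6, Lemma 3.1] this proves (i).

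If $x\in F$ and $\ell(x)=0$, then any such decomposition has $\ell_1(x)=\ell_2(x)=0$. It is therefore the same thing as a decomposition of the linear part of $\ell$ into normals to $C$ and $D$ at $x$. This proves (ii), and (iii) follows from (i) and (ii). $\square$

Let $G\ge0$ be a continuous convex function with a zero, defined on a Banach space $W$. The **pair of $G$** is $C=W\times\{0\}$, $D=\operatorname{Epi}G$, with intersection $G^{-1}(0)\times\{0\}$. A continuous affine function that is nonpositive on $D$ has the form $\ell(w)-Ks$, where $K\ge0$ and $\ell\le KG$. Hence, for this pair, Lemma 2.1(i) and (ii) hold with $W$, $G$ and $G^{-1}(0)$ in place of $X$, $g$ and $F$.

**Lemma 2.2.** *Suppose that $0\in F$ and that $E=\operatorname{span}F$ is finite-dimensional. Then (1) holds at $0$ if and only if*

(a) *$g$ dominates $d_E$ on $X$, and*

(b) *$g|_E$ dominates every linear functional on $E$ that is nonpositive on $F$.*

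*Proof.* Suppose that (1) holds at $0$. Lemma 2.1(ii) and the Hahn–Banach theorem give (b). The same lemma shows that $E^\perp$ is the union of the closed, convex, symmetric sets $\{u\in E^\perp:|u|\le ng\}$, $n\in\mathbb N$. By Baire's theorem one of them contains a ball of $E^\perp$ centred at $0$. Since $d_E(y)=\max\{u(y):u\in E^\perp,\ \|u\|\le1\}$, we obtain (a).

Conversely, let $u\in N_F(0)$ and choose $K$ with $u\le Kg$ on $E$. If $e$ is a point of $E$ nearest to $y\in X$, then
$$u(y)\le Kg(e)+\|u\|d_E(y)\le Kg(y)+(2K+\|u\|)d_E(y).$$
By (a), $g$ dominates $u$, and Lemma 2.1(ii) applies. $\square$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The **ultrapower** $X_{\mathcal U}$ is the Banach space of classes $[y_n]$ of bounded sequences in $X$, with norm $\lim_{\mathcal U}\|y_n\|$. It contains $X$ as the constant sequences. Let $S\subset X$ be closed, and let $t=(t_n)$ be a sequence of positive numbers tending to $0$. The **blow-up** of $S$ at $x$ along $t$ is
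$$S_{x,t}=\{[y_n] : (y_n)\text{ is bounded and }x+t_ny_n\in S\text{ for all }n\}.$$
It is empty if $x\notin S$. If $x\in S$, then choosing almost nearest points shows that
$$d_{S_{x,t}}([y_n])=\lim_{\mathcal U}\frac{d_S(x+t_ny_n)}{t_n}\tag{2}$$
and that this distance is attained. So $S_{x,t}$ is closed.

If $S$ is convex and $x\in S$, then $S_{x,t}$ is convex and contains $S-x$. If $S$ is also finite-dimensional, then $S_{x,t}$ is the tangent cone $\operatorname{cl}\operatorname{cone}(S-x)$, because bounded sequences in a finite-dimensional space converge along $\mathcal U$. For every pair, $(C_{x,t},D_{x,t})$ is a pair with union $M_{x,t}$.

Finally, let $\eta$ be a homeomorphism of $[0,\infty)$. A bijection $h$ between subsets of Banach spaces is **$\eta$-quasisymmetric** if
$$\|h(a)-h(b)\|\le\eta\Big(\frac{\|a-b\|}{\|a-c\|}\Big)\|h(a)-h(c)\|\qquad\text{whenever }a\neq c.\tag{3}$$
It is **quasisymmetric** if this holds for some $\eta$. Such a map is a homeomorphism with a quasisymmetric inverse, and every bi-Lipschitz bijection is quasisymmetric; see [15] or [7, Chapter 10].

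## 3. Invariance of the intersection formula

We first describe (1) in terms of the metric space $M$, and then check that the description survives quasisymmetric maps. The following notion is an infinitesimal form of the failure of bounded turning [15].

**Definition 3.1.** A point $x\in M$ is a **cusp** of $M$ if there are $\theta>0$ and points $y_n,z_n\in M$ such that
$$x\neq y_n\to x,\qquad \frac{\|y_n-z_n\|}{\|y_n-x\|}\to0,$$
and every path in $M$ from $y_n$ to $z_n$ contains a point at distance at least $\theta\|y_n-x\|$ from $y_n$.

A **$0$-cusp** is a cusp. The point $x$ is a **$(k+1)$-cusp** if it is a cusp or if some blow-up $M_{x,t}$ has a $k$-cusp. It is an **iterated cusp** if it is a $k$-cusp for some $k$.

By induction, every $k$-cusp is a $(k+1)$-cusp.

**Lemma 3.1.** *A point $x\in M$ is a cusp if and only if $x\in F$ and $C_{x,t}\cap D_{x,t}\neq F_{x,t}$ for some $t$.*

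*Proof.* Let $x$ be a cusp and put $t_n=\|y_n-x\|$. We may assume that $\|y_n-z_n\|<\theta t_n$ for all $n$. Then the segment $[y_n,z_n]$ is not contained in $M$. After passing to a subsequence and possibly exchanging $C$ and $D$, we have $y_n\in C$ and $z_n\in D$. Hence $x\in F$.

For $q\in F$, the path $[y_n,q]\cup[q,z_n]$ lies in $M$ and stays within $\max\{\|y_n-q\|,\|y_n-z_n\|\}$ of $y_n$. Thus $d_F(y_n)\ge\theta t_n$. The point $[(y_n-x)/t_n]=[(z_n-x)/t_n]$ lies in $C_{x,t}\cap D_{x,t}$, and by (2) it does not lie in $F_{x,t}$.

Conversely, let $x\in F$ and take a point of $(C_{x,t}\cap D_{x,t})\setminus F_{x,t}$. By (2), there are $y_n\in C$, $z_n\in D$ and $c,R>0$ such that, along a subsequence,
$$\|y_n-z_n\|/t_n\to0,\qquad ct_n\le d_F(y_n)\le\|y_n-x\|\le Rt_n.$$
A path in $M$ from $y_n$ to $z_n$ is connected, so it meets $F$. Hence $x$ is a cusp, with $\theta=c/R$. $\square$

The inductive step in the next proof follows the pattern of [13, Theorem 3].

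**Proposition 3.1.** *Let $(C,D)$ be a pair with finite-dimensional intersection, and let $x\in M$. Then (1) holds at $x$ if and only if $x$ is not an iterated cusp of $M$.*

*Proof.* Whenever $x\in F$, we translate so that $x=0$ and write
$$E=\operatorname{span}F,\qquad T=\operatorname{cl}\operatorname{cone}F,\qquad L=T\cap(-T).$$
We abbreviate $S_{0,t}$ to $S_t$ and put $g_t=d_{C_t}+d_{D_t}$. Then $F_t=T$, $E_t=E$, and $g_t\le g$ on $X$. By (2),
$$g_t([y_n])=\lim_{\mathcal U}g(t_ny_n)/t_n.\tag{4}$$

*Necessity.* Suppose that (1) holds at $x$. We claim that $x$ is not a cusp, and that every pair $(C_{x,t},D_{x,t})$ has finite-dimensional intersection and satisfies (1) at all points. Induction on $k$ then shows that $x$ is not a $k$-cusp.

If $x\notin F$, the claim follows from Lemma 3.1 and the fact that one of $C_{x,t}$, $D_{x,t}$ is empty. So let $x=0\in F$. By Lemma 2.2(a), (2) and (4), $g_t$ dominates $d_E$ on $X_{\mathcal U}$. Hence $C_t\cap D_t\subset E$. By Lemma 2.2(b) and (4), $g_t|_E$ dominates every linear functional on $E$ that is nonpositive on $F$. All these functionals are therefore nonpositive on $C_t\cap D_t$, and the bipolar theorem gives $C_t\cap D_t=T$. As $t$ is arbitrary, $0$ is not a cusp.

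We have also verified (a) and (b) for $(C_t,D_t)$, so this pair satisfies (1) at $0$. If $p\in T$ and $u\in N_T(p)$, then $u(p)=0$ and $u\in N_T(0)$, because $T$ is a cone. Thus $g_t$ dominates $u=u-u(p)$. By Lemma 2.1(ii), the pair satisfies (1) at $p$. This proves the claim.

*Sufficiency.* We may assume that $x=0\in F$. Put $k=\dim E-\dim L$. We prove by induction on $k$ that (1) holds at $0$ if $0$ is not a $k$-cusp. In each case we verify (a) and (b) of Lemma 2.2.

Let $k=0$. The convex cone $\operatorname{cone}F$ is dense in $E$ and hence equals $E$, so (b) is trivial. If (a) fails, there are $y_n$ with $d_E(y_n)>ng(y_n)$. Write $y_n=e_n+w_n$, where $e_n\in E$ and $\|w_n\|=d_E(y_n)$. Choose $\tau_n\in(0,1)$ so small that
$$q_n:=-\frac{\tau_n}{1-\tau_n}e_n\in F,\qquad t_n:=\tau_n\|w_n\|\le\frac1n.$$
Since $\tau_nw_n=\tau_ny_n+(1-\tau_n)q_n$, convexity gives $g(\tau_nw_n)\le\tau_ng(y_n)<t_n/n$. On the other hand, $d_F(\tau_nw_n)\ge d_E(\tau_nw_n)=t_n$. Hence $[w_n/\|w_n\|]$ belongs to $C_t\cap D_t$ but not to $F_t$. By Lemma 3.1, $0$ is a cusp, which is a contradiction.

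Let $k>0$, so that $T\setminus L\neq\emptyset$, and fix any $t$. Since $0$ is not a cusp, $C_t\cap D_t=T$. Let $p\in T\setminus L$. The set $T-p$ spans $E$, and the cone it generates contains the subspace $L+\mathbb Rp$. Moreover, $p$ is not a $(k-1)$-cusp of $M_t$. By the induction hypothesis, $(C_t-p,D_t-p)$ satisfies (1) at $0$, and hence satisfies (a) and (b). As $p\in E$, it follows that $g_t$ dominates $d_E$. Since $g_t\le g$ on $X$, we obtain (a) for $(C,D)$.

To prove (b), let $u$ be a linear functional on $E$ that is nonpositive on $F$, and thus on $T$. It suffices to show that $\gamma:=g_t|_E$ dominates $u$. Suppose first that $u(p)=0$ for some $p\in T\setminus L$. Then $u\le0$ on $T-p$, and (b) for $(C_t-p,D_t-p)$ gives a constant $K$ with
$$u(e)=u(e-p)\le K\gamma(e)\qquad(e\in E).$$

Suppose instead that $u<0$ on $T\setminus L$. By (4), $\gamma$ is the directional derivative of $g|_E$ at $0$. So it is sublinear, and its zero set is $T$. Both $\gamma$ and $u$ are therefore invariant under translations by $L$. Let $E_1$ be a complement of $L$ in $E$. The compact set $\{e\in E_1:\|e\|=1,\ u(e)\ge0\}$ misses $T$, so $\gamma$ has a positive lower bound on it. Hence $\gamma$ dominates $u$ on $E_1$, and thus on $E$. $\square$

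The next lemma uses the standard rescaling of quasisymmetric maps; compare [7, Chapter 10] and, for bi-Lipschitz maps, [14].

**Lemma 3.2.** *Let $h:M\to\widetilde M$ be a quasisymmetric bijection between the unions of two pairs. If $x$ is a $k$-cusp of $M$, then $h(x)$ is a $k$-cusp of $\widetilde M$.*

*Proof.* Let $x$ be a cusp, with $\theta,y_n,z_n$ as in Definition 3.1. By (3),
$$\|h(y_n)-h(z_n)\|/\|h(y_n)-h(x)\|\to0.$$
Every path in $\widetilde M$ from $h(y_n)$ to $h(z_n)$ contains a point $h(w)$ with $\|y_n-w\|\ge\theta\|y_n-x\|$. For this point,
$$\|h(y_n)-h(x)\|\le\eta(1/\theta)\|h(y_n)-h(w)\|.$$
Thus $h(x)$ is a cusp.

The lemma will follow by induction on $k$ once we show that, for each $x\in M$ and each $t$, there is a quasisymmetric bijection of $M_{x,t}$ onto some $\widetilde M_{h(x),s}$. Assume that $x=0$ and $h(0)=0$. If $0$ is isolated in $M$, all these blow-ups are single points. Otherwise $M$ contains a segment issuing from $0$. After changing finitely many $t_n$, we have a unit vector $a$ with $t_na\in M$ for all $n$. Put
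$$s_n=\|h(t_na)\|,\qquad h_n(y)=h(t_ny)/s_n.$$
Then $0<s_n\to0$, and $h_n:M/t_n\to\widetilde M/s_n$ is an $\eta$-quasisymmetric bijection with $h_n(0)=0$ and $\|h_n(a)\|=1$. By (3),
$$\frac1{\eta(1/\|y\|)}\le\|h_n(y)\|\le\eta(\|y\|)\qquad(y\neq0).$$
Hence a sequence $y_n\in M/t_n$ is bounded if and only if $(h_n(y_n))$ is bounded.

Let $y\ne z$ be points of $M/t_n$ with $\|y\|\le R$. One of $0$ and $a$ is at distance at least $1/2$ from $y$, and one of their images is at distance at least $1/2$ from $h_n(y)$. Two applications of (3) give
$$\frac{1}{2\eta\big((R+1)/\|y-z\|\big)}\le\|h_n(y)-h_n(z)\|\le(\eta(R)+1)\,\eta(2\|y-z\|).$$
So $[y_n]\mapsto[h_n(y_n)]$ is a well-defined bijection of $M_{0,t}$ onto $\widetilde M_{0,s}$. It satisfies (3), by passage to the limit along $\mathcal U$. $\square$

We can now prove the main result. Only one of the two intersections has to be finite-dimensional.

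**Theorem 3.1.** *Let $(C,D)$ and $(\widetilde C,\widetilde D)$ be pairs in Banach spaces $X$ and $\widetilde X$, and suppose that $C\cap D$ is finite-dimensional. Let $h:C\cup D\to\widetilde C\cup\widetilde D$ be a quasisymmetric bijection. Then, for every $x\in C\cup D$,*
$$N_{C\cap D}(x)=N_C(x)+N_D(x)\iff N_{\widetilde C\cap\widetilde D}(h(x))=N_{\widetilde C}(h(x))+N_{\widetilde D}(h(x)).$$

*Proof.* If $\widetilde F$ is finite-dimensional, apply Proposition 3.1 to both pairs and Lemma 3.2 to $h$ and $h^{-1}$.

Suppose that $\widetilde F$ is not finite-dimensional. We show that both pairs then satisfy (1) everywhere. The set $h(F)$ has topological dimension at most $k$ for some integer $k\ge0$. Choose a simplex $\Delta\subset\widetilde F$ of dimension $k+2$ and a point $q\in\Delta\setminus h(F)$. For $p\in\widetilde M\setminus h(F)$, the convex hull of $\Delta\cup\{p\}$ is a cell in $\widetilde M$ of dimension at least $k+2$. An $n$-cell cannot be disconnected by a subset of dimension at most $n-2$ [8, Theorem IV.4 and its corollaries]. So $p$ and $q$ lie in the same component of $\widetilde M\setminus h(F)$.

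It follows that $M\setminus F$ is connected. It is the disjoint union of the relatively closed sets $C\setminus D$ and $D\setminus C$. Hence one of $C$, $D$ contains the other. In particular, $(C,D)$ satisfies (1) and $M$ is convex.

For distinct $y\in\widetilde C$ and $z\in\widetilde D$, the image of the segment $[h^{-1}(y),h^{-1}(z)]$ meets $\widetilde F$ at some point $w$. By (3), $\|y-w\|\le\eta(1)\|y-z\|$. Thus $d_{\widetilde F}\le\eta(1)d_{\widetilde D}$ on $\widetilde C$, and the triangle inequality gives $d_{\widetilde F}\le(1+\eta(1))\widetilde g$ on $\widetilde X$. Since $d_{\widetilde F}$ dominates every continuous affine function that is nonpositive on $\widetilde F$, Lemma 2.1(ii) completes the proof. $\square$

For convex inequalities, the theorem says that the basic constraint qualification depends only on the size of the constraint violation, up to a bi-Lipschitz change of variables.

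**Corollary 3.1.** *Let $G,\widetilde G:\mathbb R^n\to[0,\infty)$ be Lipschitz convex functions. Let $\varphi$ be a bi-Lipschitz bijection of $\mathbb R^n$ with $G/c\le\widetilde G\circ\varphi\le cG$ for some $c\ge1$. If $G(w)=0$, then*
$$N_{G^{-1}(0)}(w)=\operatorname{cone}\partial G(w)\iff N_{\widetilde G^{-1}(0)}(\varphi(w))=\operatorname{cone}\partial\widetilde G(\varphi(w)).$$

*Proof.* By the remark after Lemma 2.1, the two equalities express (1) for the pairs of $G$ and $\widetilde G$. Define a bijection between their unions by $h(z,0)=(\varphi(z),0)$ and
$$h(z,s)=\big(\varphi(z),\,s-G(z)+\widetilde G(\varphi(z))\big)\qquad(s\ge G(z)).$$
It is Lipschitz on each of the two sets. It is Lipschitz on their union because the last coordinate above lies in $[0,cs]$. Its inverse has the same form, so Theorem 3.1 applies. $\square$

We turn to the closure condition.

**Corollary 3.2.** *In Theorem 3.1, suppose also that each of $F$ and $\widetilde F$ is a nonempty compact set or a cone. Then the closure condition holds for one pair if and only if it holds for the other. In particular, if all four sets are cones, then $C^++D^+$ is weak\* closed if and only if $\widetilde C^++\widetilde D^+$ is.*

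*Proof.* Combine Theorem 3.1, Lemma 2.1(iii) and [6, Proposition 4.1]. $\square$

For other intersections the closure condition also involves the asymptotes of $F$, and Example 4.1 will show that the norm metric does not control these. A projective metric does. Give $X\times\mathbb R$ the norm $\|y\|+|r|$ and put
$$\pi(y)=\frac{(y,1)}{1+\|y\|},\qquad\rho(y,z)=\|\pi(y)-\pi(z)\|.$$
We use the same notation in $\widetilde X$.

**Corollary 3.3.** *Suppose that $F$ and $\widetilde F$ are nonempty and that $F$ is finite-dimensional. If $(M,\rho)$ and $(\widetilde M,\rho)$ are bi-Lipschitz equivalent, then the closure condition holds for $(C,D)$ if and only if it holds for $(\widetilde C,\widetilde D)$.*

*Proof.* For a nonempty closed convex set $S$, put $\widehat S=\operatorname{cl}\operatorname{cone}(S\times\{1\})$. This is the union of $\operatorname{cone}(S\times\{1\})$ and the recession cone of $S$ placed at height $0$. Since $F\neq\emptyset$, we have $\widehat C\cap\widehat D=\widehat F$, which is finite-dimensional. Also
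$$N_{\widehat S}(0)=\{(u,-\alpha):(u,\alpha)\in\operatorname{Epi}\sigma_S\}.$$
By [6, Lemma 3.1], the closure condition for $(C,D)$ is therefore formula (1) for $(\widehat C,\widehat D)$ at $0$. The same equivalence holds for the second pair.

For unit vectors $a,b$ and $0\le\lambda\le\mu$, we have
$$\|\lambda a-\mu b\|\le(\mu-\lambda)+\lambda\|a-b\|\le3\|\lambda a-\mu b\|.$$
Hence, if $h$ is the given equivalence, the map $\lambda\pi(y)\mapsto\lambda\pi(h(y))$, for $\lambda\ge0$ and $y\in M$, is bi-Lipschitz. It extends to a bi-Lipschitz bijection of $\widehat C\cup\widehat D$ onto the corresponding union for the second pair, and it fixes $0$. Now apply Theorem 3.1. $\square$

## 4. Limits of the invariance

In this section we examine the hypotheses of the preceding results. The failure in infinite dimensions comes from a bounded convex set in $\ell_2$ that is not closed but becomes closed when any closed ball is added to it. Let $B$ be the closed unit ball of $\ell_2$, and put
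$$A=\Big\{a\in\ell_2:\sum n^2a_n^2\le1\Big\},\qquad m(a)=1+\Big(\sum n^4a_n^2\Big)^{1/2},$$
$$\Pi=\{a\in A:m(a)<\infty\}.$$
The set $A$ is compact and convex, and $\Pi$ is dense in $A$. The point $a^0=(1/(2n^2))_{n\ge1}$ belongs to $A\setminus\Pi$.

**Lemma 4.1.** *For every $\delta>0$ we have $\Pi+\delta B=A+\delta B$.*

*Proof.* Let $v\in A+\delta B$. If $v\in A$, then $v\in\Pi+\delta B$ by density. Otherwise $\sum n^2v_n^2\in(1,\infty]$, and there is $\mu>0$ such that $a_n:=v_n/(1+\mu n^2)$ satisfies $\sum n^2a_n^2=1$. Since $(n^2a_n)_n=(v-a)/\mu\in\ell_2$, we have $a\in\Pi$. For $b\in A$, the Cauchy–Schwarz inequality gives
$$\langle v-a,b-a\rangle=\mu\Big(\sum n^2a_nb_n-1\Big)\le0.$$
So $a$ is the point of $A$ nearest to $v$, and $\|v-a\|\le\delta$. $\square$

**Theorem 4.1.** *Let $X$ be an infinite-dimensional Banach space and let $\varepsilon>0$. There are closed convex cones $C,D\subset X$ and a bi-Lipschitz bijection $h:X\to X$ such that*

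(i) *$h(0)=0$ and $h-\mathrm{id}$ is $\varepsilon$-Lipschitz;*

(ii) *formula (1) fails for $(C,D)$ at $0$;*

(iii) *$h(C)$ and $h(D)$ are closed convex cones that satisfy the closure condition, and hence satisfy (1) everywhere.*

*The same is true with compact convex sets containing $0$ in place of closed convex cones.*

*Proof.* Write $X$ as a topological direct sum $Z\times\mathbb R\times\mathbb R$, with points $(z,y,s)$. Choose a biorthogonal sequence $(z_n,f_n)$ in $Z\times Z'$ with $\|z_n\|=1$. The operator
$$J:Z\to\ell_2,\qquad Jz=\big(2^{-n}f_n(z)/\|f_n\|\big)_n,$$
is bounded and maps $\operatorname{span}\{z_n\}$ onto the finitely supported sequences. Put
$$h(z,y,s)=(z,\,y+\delta\|Jz\|,\,s).$$
This is a bi-Lipschitz bijection, and (i) holds for small $\delta>0$. With $r_+=\max\{r,0\}$, define
$$G(z,y)=\sup_{a\in\Pi}\frac{(\langle a,Jz\rangle-y)_+}{m(a)},\qquad
\widetilde G(z,y)=\sup_{a\in\Pi}\frac{(\langle a,Jz\rangle+\delta\|Jz\|-y)_+}{m(a)}.$$
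Both functions are nonnegative, sublinear and Lipschitz, and
$$G^{-1}(0)=\operatorname{Epi}(\sigma_A\circ J),\qquad \widetilde G^{-1}(0)=\operatorname{Epi}(\sigma_{A+\delta B}\circ J).$$
Let $(C,D)$ be the pair of $G$. Then $(h(C),h(D))$ is the pair of $\widetilde G$.

The functional $u_0(z,y)=\langle a^0,Jz\rangle-y$ is nonpositive on $G^{-1}(0)$. We claim that $G$ does not dominate it, even on $V=\operatorname{span}\{z_n\}\times\mathbb R$. Indeed, suppose that $u_0\le KG$ on $V$. Taking $y=0$ and using the Cauchy–Schwarz inequality, we get
$$\langle a^0,\xi\rangle\le K\Big(\sum n^{-4}\xi_n^2\Big)^{1/2}$$
for every finitely supported $\xi$. For $\xi=(1,2^2,\dots,N^2,0,\dots)$ this reads $N/2\le K\sqrt N$, which is false for large $N$. This proves (ii).

Now let $u(z,y)=\phi(z)-\lambda y$ be a nonzero continuous functional that is nonpositive on $\widetilde G^{-1}(0)$. Then $\lambda>0$, and we may take $\lambda=1$, so that $\phi\le\sigma_{A+\delta B}\circ J$. The set $J^*(A+\delta B)$ is convex and weak* compact, so it contains $\phi$ by the separation theorem. By Lemma 4.1, $\phi=J^*(a+\delta b)$ with $a\in\Pi$ and $b\in B$. Therefore
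$$u(z,y)\le\langle a,Jz\rangle+\delta\|Jz\|-y\le m(a)\widetilde G(z,y).$$
Since $\widetilde G^{-1}(0)$ is a cone, $\widetilde G$ dominates every continuous affine function that is nonpositive on it. This proves (iii).

For the last assertion, let $Q$ be the closed convex hull of $\{\pm z_n/n : n\ge1\}$, which is compact, and put
$$P=\{(z,y,s):z\in Q,\ -1\le y\le1-\delta\|Jz\|,\ |s|\le1\}.$$
Then $h(P)=P_0\times[-1,1]$, where
$$P_0=\{(z,y):z\in Q,\ \delta\|Jz\|-1\le y\le1\}.$$
Both $P$ and $h(P)$ are compact and convex. We use the pair $(C\cap P,D\cap P)$.

Suppose that $(u_0,0)=v_1+v_2$ with $v_1\in N_{C\cap P}(0)$ and $v_2\in N_{D\cap P}(0)$. Every point of $V\times\mathbb R$ has a positive multiple in $P$. So $v_1$ vanishes on $V\times\{0\}$, and $v_2\le0$ on $D\cap(V\times\mathbb R)$. Hence $v_2(w,s)=u_0(w)-Ks$ on $V\times\mathbb R$, where $K\ge0$ and $u_0\le KG$ on $V$. This was excluded above, so (1) fails at $0$.

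Finally, let $\ell$ be a continuous affine function on $X$ that is nonpositive on
$$h(C\cap P)\cap h(D\cap P)=(\widetilde G^{-1}(0)\cap P_0)\times\{0\}.$$
The point $(0,1)\in P_0$ is interior to $\widetilde G^{-1}(0)$. By [6, Proposition 3.1 and Lemma 3.1], we can write $\ell(\cdot,0)=\ell_1+\ell_2$ with continuous affine functions $\ell_1\le0$ on $P_0$ and $\ell_2\le0$ on $\widetilde G^{-1}(0)$. Choose $K\ge0$ with $\ell_2\le K\widetilde G$. Then $\ell_2(w)-Ks$ is nonpositive on $h(D\cap P)$, and $\ell(w,s)-(\ell_2(w)-Ks)$ is nonpositive on $h(C\cap P)=P_0\times\{0\}$. So the closure condition holds for the image pair. $\square$

The next example shows that Corollary 3.2 needs some restriction on the intersections, even in a Euclidean space.

**Example 4.1.** For $z,y\in\mathbb R$, let
$$f(z)=\max_{0\le r\le1}(2r-r^2z),\qquad G(z,y)=\max_{0\le r\le1}r(2r-r^2z-y),$$
and let $(C,D)$ be the pair of $G$ in $\mathbb R^3$. We have $f(z)=2-z$ for $z\le1$, $f(z)=1/z$ for $z\ge1$, and $G^{-1}(0)=\operatorname{Epi}f$.

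An affine function that is nonpositive on $\operatorname{Epi}f$ and vanishes somewhere on it is a nonnegative multiple of $2r-r^2z-y$ for some $r\in(0,1]$. It is thus dominated by $G$, and (1) holds everywhere. The function $-y$ is nonpositive on $\operatorname{Epi}f$ but is not dominated by $G$, since
$$G(z,-1)\le\max_{r\ge0}(3r-r^3z)=2/\sqrt z\qquad(z>0).$$
So the closure condition fails.

Let $\psi(z)=|z|-\log(1+|z|)$, which is convex and $1$-Lipschitz, and let $\varepsilon>0$. The bi-Lipschitz map $h(z,y,s)=(z,y+\varepsilon\psi(z),s)$ carries $(C,D)$ onto the pair of the convex function $G(z,y-\varepsilon\psi(z))$, whose zero set is $\operatorname{Epi}(f+\varepsilon\psi)$. By Theorem 3.1 the new pair satisfies (1) everywhere. The function $cz-f(z)-\varepsilon\psi(z)$ is bounded above only for $-1-\varepsilon<c<\varepsilon$, and it then tends to $-\infty$ as $|z|\to\infty$. Hence Lemma 2.1(iii) applies, and the new pair satisfies the closure condition.

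There is no such example in the plane. There a nonempty $F$ either has an interior point or is a closed interval of a line. By [6, Proposition 3.1] and Lemma 2.1, the closure condition is in both cases equivalent to the validity of (1) at every point.

Lastly, the Lipschitz bound on a bi-Lipschitz map cannot be relaxed to any weaker concave modulus of continuity, even if the inverse remains Lipschitz.

**Example 4.2.** Let $\omega$ be a concave homeomorphism of $[0,\infty)$ with $\omega(r)/r\to\infty$ as $r\downarrow0$. On $\mathbb R^2$ with the maximum norm, put
$$h(z,s)=\big(z,\ s+\min\{|z|,\omega(s_+)\}\big).$$
This map has modulus of continuity at most $2r+\omega(r)$. Its second coordinate is $1$-Lipschitz in $z$ and increases in $s$ with slope at least $1$. So $h$ is a bijection with a Lipschitz inverse. It carries the pair of $G(z)=\omega^{-1}(|z|)$ onto the pair of $G(z)+|z|$. Since $G(z)=o(|z|)$ as $z\to0$, formula (1) fails at $0$ for the first pair and holds for the second.

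## 5. Conclusion and further research

For two closed convex sets with finite-dimensional intersection, the points at which the normal cone intersection formula fails are determined by the quasisymmetric geometry of the union. If the intersection is also nonempty, the closure condition is determined by the bi-Lipschitz geometry of the union in a projective metric. The invariance of the formula for all pairs characterizes finite-dimensional spaces.

Two questions remain. Which infinite-dimensional convex sets $F$ can be allowed as the intersection in Theorem 3.1? And which pairs satisfy the closure condition in all of their convex bi-Lipschitz images? Theorem 4.1 and Example 4.1 show that this last property is strictly stronger than the closure condition itself.
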